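# The Cost of a Fixed $Q$-Filter Shape for Nominal-Response Recovery in SISO Disturbance Observers at the Minimum-Phase Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies what a disturbance observer (DOB) loses when the shape of its $Q$-filter is fixed and only the time constant is optimized. The criterion is the worst-case $H_\infty$ nominal-response-recovery error under affine uncertainty. The plant families have no zeros in the open right half-plane, but have simple imaginary zeros at $r$ positive frequencies, with one residue direction at each. For each such problem, the infimum over all filters equals an explicit interpolation bound and is approached at an order linear in $r$. In contrast, for $r\ge2$, a common shape that is tuned to within a factor $\sec\alpha$ of this infimum on a finite set of problems needs, in the worst case, order at least $(2/r)(\pi/\alpha)^{r-1}$. Robust stabilization alone needs order $2^r/r$. These bounds use two uncertain parameters and persist for families with non-minimum-phase members. When the frequency ratios lie in prescribed disjoint bands, a construction matches the lower bound up to a factor polynomial in $r$ and the inverse band gap. For known generic ratios, the constant $2/r$ is exact as $\alpha\to0$. In a recent case study whose fixed-shape optimum is approximately $2.29975$, the infimum over all shapes is shown to lie between $0.0749$ and $0.125$.

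## 1. Introduction

A disturbance observer is commonly designed by choosing a normalized low-pass shape $\overline Q$ and then adjusting the time constant in $Q(s)=\overline Q(\tau s)$. For minimum-phase families, a single shape that tolerates the high-frequency gain uncertainty makes the recovery error arbitrarily small as $\tau\to0$. A zero in the open right half-plane rules out small $\tau$, and the standard high-bandwidth stability test leaves imaginary zeros undecided (Shim and Jo, 2009).

Kim and Chen (2026) recently solved the time-constant problem globally under affine parametric uncertainty, allowing non-minimum-phase (NMP) members. Their procedure is exact, so further improvement within this DOB structure must come from the shape. This raises two questions. How small can the error be when the shape is free? How complicated must a shape be if tuning $\tau$ alone is to approach that value on many different plants?

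Observer parameters can be optimized numerically for a given plant (Wang and Tomizuka, 2004), and right-half-plane zeros are known to restrict the DOB bandwidth (Sariyildiz and Ohnishi, 2014). The ideas closest to the second question are dense curves in controller space (Mårtensson, 1985) and finite controller coverings (Anderson et al., 2000; Preiss and Sukhatme, 2021). Those works do not bound the order of a single filter whose rescalings must form the covering.

The present paper answers both questions for families that touch the minimum-phase boundary in the regular way specified in Assumption 2. The contributions are the following.

1. The infimum over all filters is determined exactly. With $r$ critical frequencies and required relative degree $\nu$, it is approached at order $2r+\nu$ (Theorem 1).
2. For $r\ge2$, a common shape with loss factor $\sec\alpha$ needs order at least $(2/r)(\pi/\alpha)^{r-1}$ in the worst case. The bound extends to NMP families (Theorem 2 and Corollary 1).
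3. For finite sets of problems with frequency ratios in prescribed bands, the bound is tight up to a polynomial factor. For known generic ratios it is asymptotically exact (Theorems 3 and 4).
4. Changing the shape reduces the optimal value in the NMP example of Kim and Chen by a factor between $18$ and $31$ (Proposition 1).

Several tools are established. The interpolation bound is classical (Zames, 1981). The phase condition in Lemma 1 is the counterpart, for imaginary zeros, of the low-gain condition for imaginary poles (Davison, 1976; Messner and Bodson, 1995). Lemma 4 follows the random covering method of Rogers (1957).

## 2. DOB model and common-shape objective

### 2.1 Plant family and recovery channel

Fix an integer $\nu\ge1$. A *filter*, or *shape*, is a stable real-rational function $Q=N_Q/D_Q$ with $Q(0)=1$ and relative degree at least $\nu$. Its order is $\deg D_Q$.

A *problem* consists of plants $P=N(s,\theta)/D(s,\theta)$ with $\theta$ in a box $\Theta$, a nominal model $P_{\rm n}=N_{\rm n}/D_{\rm n}$, a controller $C=N_C/D_C$, and a weight $W$. Put $\chi_{\rm n}=D_{\rm n}D_C+N_{\rm n}N_C$ and $T_{\rm n}=N_{\rm n}N_C/\chi_{\rm n}$. The closed right half-plane is denoted by $\overline{\mathbb C}_+$.

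**Assumption 1 (Standing conditions).**

- (A1) $N_{\rm n}$ and $\chi_{\rm n}$ are Hurwitz, the relative degree of $P_{\rm n}$ lies between $1$ and $\nu$, $C$ is proper, and $W$ is stable and proper.
- (A2) $N$ and $D$ are affine in $\theta$ and have constant degrees on $\Theta$. The limit $g(\theta)=\lim_{s\to\infty}P/P_{\rm n}$ is finite and positive.

Define
$$
F=1-Q,\qquad V=WT_{\rm n},\qquad U=\frac{D_C(N_{\rm n}D-ND_{\rm n})}{\chi_{\rm n}} .
$$
The characteristic polynomial $\delta$ and the weighted recovery error $Z$ of Kim and Chen (2026, Section 2) then take the form
$$
\delta=D_Q\chi_{\rm n}(N+FU),\qquad Z=-V\frac{FU}{N+FU}. \tag{1}
$$
It is also convenient to write
$$
G=\frac UN=(1-T_{\rm n})\Big(\frac{P_{\rm n}}P-1\Big),\qquad G(\infty,\theta)=\frac1{g(\theta)}-1. \tag{2}
$$

Let $\Gamma(Q)=\sup_{\theta\in\Theta}\|Z\|_\infty$ if $\delta$ is Hurwitz throughout $\Theta$, and let $\Gamma(Q)=\infty$ otherwise. The two values to be compared are
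$$
\gamma(\overline Q)=\inf_{\tau>0}\Gamma\big(\overline Q(\tau\,\cdot)\big),\qquad
\gamma_{\rm free}=\inf_Q\Gamma(Q).
$$
The first is the value that Kim and Chen compute.

If $N(z,\theta)=0$ with $z\in\overline{\mathbb C}_+$ and the loop is stable, then (1) gives $Z(z)=-V(z)$. The maximum principle yields
$$
\gamma_{\rm free}\ge|V(z)|. \tag{3}
$$
By (2), $\delta$ has constant degree on $\Theta$. Hence a finite value $\Gamma(Q)$ changes continuously under small enlargements of $\Theta$.

### 2.2 Boundary problems and common shapes

Let $\mathcal Z=\{(\omega,\theta):\omega>0,\ \theta\in\Theta,\ N(\mathrm j\omega,\theta)=0\}$.

**Assumption 2 (Minimum-phase boundary).**

- (B1) No $N(\cdot,\theta)$ vanishes at the origin or in the open right half-plane. The set $\mathcal Z$ is nonempty, and all imaginary zeros are simple.
- (B2) On $\mathcal Z$, the residue $\kappa(\omega,\theta)=U(\mathrm j\omega,\theta)/\partial_sN(\mathrm j\omega,\theta)$ is nonzero, and its argument depends only on $\omega$.
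- (B3) The number $\gamma_0=\max_{\mathcal Z}|V(\mathrm j\omega)|$ is positive.

The set $\mathcal Z$ is compact, and the frequencies occurring in it are called *critical*. For coprime $N$ and $D$, condition (B2) holds whenever each critical frequency is reached by only one parameter vector and is not a pole frequency of $C$. An *$r$-mode problem* satisfies both assumptions and has exactly $r$ critical frequencies $\omega_1<\dots<\omega_r$.

Let $r\ge2$. Fix disjoint compact intervals $B_1<\dots<B_{r-1}$ in $(0,1)$, which may be single points. Let $\sigma\le1/r$ be the smallest distance between two of the sets $\{0\},B_1,\dots,B_{r-1},\{1\}$. Let $\mathfrak P$ be the class of $r$-mode problems with $\omega_i/\omega_r\in B_i$ for $i<r$. Plant order and uncertainty dimension are unrestricted.

For $0<\alpha\le\pi/2$, a shape *serves* a problem at angle $\alpha$ if
$$
\gamma(\overline Q)<\infty\qquad\text{and}\qquad\gamma(\overline Q)\cos\alpha\le\gamma_{\rm free}.
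$$
For $\alpha<\pi/2$ this allows a loss factor $\sec\alpha$. For $\alpha=\pi/2$ it asks only for a nonempty robust-stability domain.

Define $q(\alpha)$ as the least $q$ such that every finite subset of $\mathfrak P$ is served at angle $\alpha$ by one shape of order at most $q$. The shape may depend on the subset, and each problem has its own time constant.

## 3. The recovery limit over all filters

Following the small-gain choice of Shim and Jo (2009), let
$$
Q_0(s)=\frac{a_0}{s(s+1)^{\nu-1}+a_0}.
$$
For small $a_0>0$ this is a filter, and $s(s+1)^{\nu-1}+a_0g$ is Hurwitz for all $g$ in a given compact subset of $(0,\infty)$. One choice of $a_0$ therefore ensures
$$
\inf_{s\in\overline{\mathbb C}_+,\ \theta\in\Theta}\big|1+(g(\theta)-1)Q_0(s)\big|>0 \tag{4}
$$
for finitely many problems at once. Condition (4) is invariant under rescaling of $Q_0$.

**Lemma 1 (Phase criterion).** *Let Assumptions 1 and 2 hold, and let $Q_0$ be any filter satisfying (4). Let $H$ be stable, proper and real-rational, with $H(0)=0$ and $\operatorname{Re}[\kappa H(\mathrm j\omega)]>0$ on $\mathcal Z$. Then the filters*
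$$
Q_\varepsilon(s)=\big(1-\varepsilon H(s)\big)Q_0(\varepsilon^2s) \tag{5}
$$
*satisfy*
$$
\limsup_{\varepsilon\downarrow0}\Gamma(Q_\varepsilon)\le L:=\max_{\mathcal Z}\,|V(\mathrm j\omega)|\,\frac{|\kappa H(\mathrm j\omega)|}{\operatorname{Re}[\kappa H(\mathrm j\omega)]}.
$$

*Proof.* Suppose not. Then there are $L'>L$, $\varepsilon_l\to0$, $\theta_l\to\theta$ and $s_l\in\overline{\mathbb C}_+$ with $\operatorname{Im}s_l\ge0$ such that
$$
|VF_lU|\ge L'\,|N+F_lU|\quad\text{at }(s_l,\theta_l), \tag{6}
$$
where $F_l=1-Q_{\varepsilon_l}$. This includes the case of an unstable root. Uniformly on $\overline{\mathbb C}_+$,
$$
F_l(s)=1-Q_0(\varepsilon_l^2s)+O(\varepsilon_l),
$$
and $F_l/\varepsilon_l\to H$ uniformly on bounded subsets. After passing to a subsequence, one of three cases occurs.

First, let $s_l\to\infty$. By (2), $F_lG$ is bounded at $(s_l,\theta_l)$ and
$$
1+F_lG=\frac{1+(g(\theta)-1)Q_0(\varepsilon_l^2s_l)}{g(\theta)}+o(1).
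$$
This stays away from zero by (4). Since $V(s_l)\to0$, inequality (6) fails.

Second, let $s_l\to s$ with $N(s,\theta)\ne0$. The left side of (6) tends to zero and the right side does not.

Third, let $s_l\to\mathrm j\omega$ with $(\omega,\theta)\in\mathcal Z$. Then $N(s_l,\theta_l)=(s_l-z_l)c_l$, where $z_l\to\mathrm j\omega$ is a zero of $N(\cdot,\theta_l)$ and $c_l\to\partial_sN(\mathrm j\omega,\theta)\neq0$. Also $F_lU=\varepsilon_lc_la_l$ with $a_l\to\kappa H(\mathrm j\omega)$. Because $\operatorname{Re}(s_l-z_l)\ge0$,
$$
|N+F_lU|\ge\varepsilon_l|c_l|\operatorname{Re}a_l .
$$
Thus (6) gives $|V(s_l)||a_l|\ge L'\operatorname{Re}a_l$. In the limit this contradicts $L'>L$. ∎

**Theorem 1 (Exact free-shape limit).** *Under Assumptions 1 and 2, $\gamma_{\rm free}=\gamma_0$. For an $r$-mode problem, filters of order at most $2r+\nu$ approach this value.*

*Proof.* Inequality (3) gives $\gamma_{\rm free}\ge\gamma_0$.

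The function $f(\omega)=\overline\kappa/|\kappa|$ has a compact graph and is therefore continuous on the critical set. Extend it continuously to a symmetric interval, with $f(-\omega)=\overline{f(\omega)}$. The Weierstrass theorem gives a real polynomial $\Pi$ for which $\Pi(\mathrm j\omega)$ is arbitrarily close to $f(\omega)$. For small $\mu>0$, the function
$$
H(s)=\frac{s\,\Pi(s)}{(s+\mu)(1+\mu s)^{\deg\Pi}}
$$
is also arbitrarily close to $f$ on the critical set. Lemma 1 gives $\gamma_{\rm free}\le\gamma_0$.

With $r$ critical frequencies, take instead $H=s\Pi(s)/(s+1)^{2r}$, where $\Pi$ is the real polynomial of degree below $2r$ for which $H(\mathrm j\omega_i)=f(\omega_i)$. ∎

## 4. Lower bound on the order of a common shape

Distances on the torus $\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$ are measured in the maximum norm. A set is *$a$-dense* if every point lies within distance $a$ of it.

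### 4.1 Problems that prescribe the filter phases

Lemma 1 shows that correct phases are sufficient within a special class of filters. The next construction makes them necessary for every filter, whatever its order, gain or bandwidth.

**Lemma 2 (Phase-prescribing problems).** *For any $0<\omega_1<\dots<\omega_r$ and $\phi\in\mathbb T^r$, there is an $r$-mode problem $\mathcal P_\phi$ with these critical frequencies and the following properties.*

1. *It has two uncertain parameters, coprime plant polynomials, plant order $8r+1$, and $\gamma_{\rm free}=1$.*
2. *If $\Gamma(Q)<\infty$ and $a_i=e^{-\mathrm j\phi_i}F(\mathrm j\omega_i)$, then*
$$
\operatorname{Re}a_i>0,\qquad\Gamma(Q)\ge\frac{|a_i|}{\operatorname{Re}a_i},\qquad i=1,\dots,r. \tag{7}
$$

*Proof.* Define
$$
n(s)=\Big(1+\sum_{i=1}^r\frac{s}{s^2+\omega_i^2}\Big)^{-1}=\frac{n_0(s)}{d_0(s)},\qquad n_0=\prod_{i=1}^r(s^2+\omega_i^2).
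$$
The sum has nonnegative real part on $\overline{\mathbb C}_+$ and is imaginary on the axis. Hence $d_0$ is Hurwitz of degree $2r$, and $\operatorname{Re}n=|n|^2$ on the axis. Moreover, $n'(\mathrm j\omega_i)=2$ and $c=\|s(1-n)\|_\infty$ is finite.

Put $d=d_0^2$ and $\Theta=[0,h]\times[-h,h]$ with $0<h\le1/(4c)$. Define
$$
R(s,\theta)=n+\tfrac14n^2+\theta_1+\theta_2\,s(1-n^2)=\frac{R_1(s,\theta)}{d(s)}.
$$
On the axis, $\operatorname{Re}[s(1-n^2)]=2\omega|n|^2\operatorname{Im}n$ and $|\omega\operatorname{Im}n|\le c$. Therefore
$$
\operatorname{Re}R(\mathrm j\omega,\theta)\ge\theta_1+\tfrac14|n(\mathrm j\omega)|^2,\qquad
R(\mathrm j\omega_i,\theta)=\theta_1+\mathrm j\omega_i\theta_2. \tag{8}
$$
It follows that $R(\infty,\theta)\ge1/4$, so $\deg R_1=4r$. By the minimum principle, $\operatorname{Re}R>0$ in the open right half-plane. The only zeros of $R$ in $\overline{\mathbb C}_+$ are thus the simple zeros $\pm\mathrm j\omega_i$ at $\theta=0$.

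Choose $A=A_1/d$, with $A_1$ real of degree at most $2r$, such that
$$
\frac{\mathrm j\omega_i}{1+\mathrm j\omega_i}A(\mathrm j\omega_i)=e^{-\mathrm j\phi_i},\qquad i=1,\dots,r.
$$
Adding a suitable real multiple of $n_0$ makes $A_1$ coprime to $d\,R_1(\cdot,0)$. The polynomial $R_1(\cdot,0)=n_0(d_0+n_0/4)$ is coprime to $sd$. After decreasing $h$, the polynomials $R_1(\cdot,\theta)$, $d$ and $sA_1$ are therefore pairwise coprime throughout $\Theta$.

Set $b=h\min(1,\omega_1)$, $P_{\rm n}=1/s$, $C=1$, and
$$
P=\frac{P_{\rm n}}{1+A\,(1/R-1/b)}=\frac{d\,R_1}{s\,[R_1(d-A_1/b)+A_1d\,]}.
$$
This representation is affine in $\theta$, coprime and of order $8r+1$, with $g=1$. Choose a stable proper $W$ with $W(\mathrm j\omega_i)=1+\mathrm j\omega_i$. Then $V(\mathrm j\omega_i)=1$ and $\kappa(\omega_i,0)=e^{-\mathrm j\phi_i}/2$. Theorem 1 gives $\gamma_{\rm free}=1$.

By (8), the set $R(\mathrm j\omega_i,\Theta)$ contains the disc with diameter $[0,b]$. Hence $1/R-1/b$ takes every value $w\in\overline{\mathbb C}_+$ at $s=\mathrm j\omega_i$, and $FG$ takes the corresponding value $a_iw$.

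If $a_i=0$, then $\delta(\mathrm j\omega_i)=0$ at $\theta=0$. If $a_i\ne0$ and $\operatorname{Re}a_i\le0$, then $w=-1/a_i$ is admissible and again gives $\delta(\mathrm j\omega_i)=0$. Robust stability thus forces $\operatorname{Re}a_i>0$, and then
$$
\Gamma(Q)\ge\sup_{w\in\overline{\mathbb C}_+\setminus\{0\}}\frac{|a_i|}{|a_i+1/w|}=\frac{|a_i|}{\operatorname{Re}a_i}.\qquad∎
$$

### 4.2 Volume swept by the tuning curve

**Theorem 2 (Order lower bound).** *For $r\ge2$, any bands, and $0<\alpha\le\pi/2$,*
$$
q(\alpha)\ge\frac2r\Big(\frac\pi\alpha\Big)^{r-1}. \tag{9}
$$

*Proof.* Fix frequencies compatible with the bands, a small $\varrho>0$, and a finite $\varrho$-dense subset of $\mathbb T^r$. Suppose that a shape $\overline Q$ of order $q$ serves $\mathcal P_\phi$ for every $\phi$ in this subset. Write $\overline F=1-\overline Q$. By (7), there are $\tau_1<\dots<\tau_K$ for which the points
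$$
\Phi_k=\big(\arg\overline F(\mathrm j\tau_k\omega_i)\big)_{i=1}^r
$$
are well defined and $\alpha'$-dense, where $\alpha'=\alpha+2\varrho$.

The function $\overline F$ has $q$ poles and $q$ zeros, one of them at the origin. Factor its numerator and denominator over the reals. On $s=\mathrm jx$ with $x>0$, each linear factor has a monotone argument of variation at most $\pi/2$. Each irreducible quadratic factor has a monotone argument of variation $\pi$, which is a single step if its roots are imaginary. Hence $\arg\overline F(\mathrm jx)$ has a real-valued branch of total variation at most $(2q-1)\pi/2$. With this branch,
$$
\sum_k\|\Phi_{k+1}-\Phi_k\|_1\le r(2q-1)\frac\pi2 .
$$

Translating a cube of side $2\alpha'$ by a vector $v$ covers new volume at most $(2\alpha')^{r-1}\|v\|_1$. The cubes centered at the points $\Phi_k$ cover the torus, so
$$
(2\pi)^r\le(2\alpha')^r+(2\alpha')^{r-1}\,r(2q-1)\frac\pi2 .
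$$
This holds with $q=q(\alpha)$ for every small $\varrho$. Letting $\varrho\to0$ gives
$$
2\Big(\frac\pi\alpha\Big)^{r-1}\le\frac{2\alpha}\pi-\frac r2+r\,q(\alpha)\le r\,q(\alpha).\qquad∎
$$

**Corollary 1 (NMP families).** *Let $r\ge2$, $0<\alpha\le\pi/2$ and $q<(2/r)(\pi/\alpha)^{r-1}$. There is a finite set of problems that no single shape of order at most $q$ serves at angle $\alpha$. Each has NMP members, two uncertain parameters, plant order $8r+1$, and finite $\gamma_{\rm free}$.*

*Proof.* If $\alpha<\pi/2$, choose $\alpha'\in(\alpha,\pi/2)$ that still satisfies the hypothesis. Otherwise put $\alpha'=\pi/2$. The proof of Theorem 2 gives finitely many problems $\mathcal P_\phi$ with no common shape of order at most $q$ at angle $\alpha'$.

Enlarge the range of $\theta_1$ to $[-\mu,h]$. For $\theta_2=0$, the zero $\mathrm j\omega_i-\theta_1/2+O(\theta_1^2)$ enters the open right half-plane. No value $\gamma(\overline Q)$ decreases. On the other hand, $\gamma_{\rm free}\to1$ as $\mu\to0$, by the continuity noted in Section 2.1. A sufficiently small $\mu$ proves the claim. ∎

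## 5. Matching constructions

### 5.1 Assembly of a shape from blocks

Let $\Omega=B_1\times\dots\times B_{r-1}\times\{1\}$. A *block* is a real-rational function $Y$, possibly improper, whose finite poles lie in the open left half-plane. Its degree is the larger of its numerator and denominator degrees. It *matches* $(\omega,\phi)\in\Omega\times\mathbb T^r$ if, for some $\tau>0$,
$$
\operatorname{Re}\big[e^{-\mathrm j\phi_i}Y(\mathrm j\tau\omega_i)\big]>|Y(\mathrm j\tau\omega_i)|\cos\alpha,\qquad i=1,\dots,r. \tag{10}
$$
Equivalently, the $r$ values are nonzero and all their phase errors are below $\alpha$.

**Lemma 3 (Assembly).** *If every point of $\Omega\times\mathbb T^r$ is matched by one of the blocks $Y_1,\dots,Y_K$, then*
$$
q(\alpha)\le\nu+\sum_{k=1}^K(\deg Y_k+2).
$$

*Proof.* By compactness, finitely many values of $\tau$ suffice, and (10) holds with a uniform positive margin. Only values of the blocks on a compact part of the positive imaginary axis are involved.

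Let $e_k\ge0$ be the order of the pole of $Y_k$ at infinity. For small $\mu>0$, the blocks
$$
\widetilde Y_k(s)=\frac{s\,Y_k(s)}{(s+\mu)(1+\mu s)^{e_k+1}}
$$
retain the matching property. They vanish at $0$ and $\infty$ and have degree at most $\deg Y_k+2$. Put
$$
H(s)=\sum_{k=1}^K\widetilde Y_k(s/\lambda^k).
$$
As $\lambda\to\infty$, $H(\lambda^ks)\to\widetilde Y_k(s)$ uniformly on compact parts of the positive imaginary axis. For large $\lambda$, the single function $H$ therefore matches every point of $\Omega\times\mathbb T^r$.

Given finitely many problems in $\mathfrak P$, choose $Q_0$ of order $\nu$ satisfying (4) for all of them, and use the shape (5). For each problem, choose $\tau$ such that $H$ satisfies (10) at the critical frequencies, with $\phi_i=-\arg\kappa(\omega_i,\theta)$. Apply Lemma 1 to $H(\tau\,\cdot)$ and $Q_0(\tau\,\cdot)$. Its bound $L$ is finite and satisfies $L\cos\alpha<\gamma_0$. One sufficiently small $\varepsilon$ then works for all the problems. ∎

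### 5.2 Frequency ratios in prescribed bands

**Lemma 4 (Torus covering).** *For $r\ge2$ and $0<a\le\pi/2$, the torus $\mathbb T^{r-1}$ has a $(1+1/r)a$-dense subset with at most $2r\ln r\,(\pi/a)^{r-1}$ points.*

*Proof.* Put $v=(\pi/a)^{r-1}$. Place $\lceil(r-1)v\ln r\rceil$ cubes of half-side $a$ independently and uniformly. The expected uncovered fraction is at most $r^{-(r-1)}$. Fix a placement that achieves this bound.

Add a maximal disjoint family of cubes of half-side $a/r$ inside the uncovered set. By volume, it has at most $v$ members. By maximality, the centers of all the cubes are $(a+a/r)$-dense. Their number is at most $((r-1)\ln r+2)v\le2rv\ln r$. ∎

**Theorem 3 (Upper bound for bands).** *For $r\ge2$ and $0<\alpha\le\pi/2$,*
$$
q(\alpha)\le\nu+\frac{400\,r^2\ln r}{\sigma}\Big(\frac\pi\alpha\Big)^{r-1}.
$$

*Proof.* Each block fixes $r-1$ phases with a polynomial and sweeps the last phase with a narrow all-pass factor.

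For $\psi\in\mathbb R^{r-1}$, define $f_\psi$ on $[0,1]$ to be $e^{\mathrm j\psi_i}$ at distance less than $\sigma/2$ from $B_i$, and $1$ elsewhere. Extend it by $f_\psi(-x)=\overline{f_\psi(x)}$. Let $d+1=\lceil8\pi r/\sigma\rceil$, and let $\mathcal K_d$ be the Fejér kernel of degree $d$. The formula
$$
p_\psi(\cos\vartheta)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal K_d(t)\,f_\psi(\cos(\vartheta-t))\,dt
$$
defines a polynomial of degree at most $d$ with $p_\psi(-x)=\overline{p_\psi(x)}$. Thus $p_\psi(x)=\Pi_\psi(\mathrm jx)$ for a real polynomial $\Pi_\psi$.

Since $0\le\mathcal K_d(t)\le\pi^2/((d+1)t^2)$, the normalized kernel has mass at most $1/(4r)$ on $|t|\ge\sigma/2$. In particular, $p_\psi(1)\ne0$. For $\omega\in\Omega$ and $i<r$, splitting the integral at $|t|=\sigma/2$ gives
$$
e^{-\mathrm j\psi_i}p_\psi(\omega_i)=c_0+w_i(\psi),\qquad c_0\ge1-\frac1{4r},\qquad|w_i|\le\frac1{4r}.
$$
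Here $c_0$ is constant and $w_i$ is $1/(2r)$-Lipschitz in the maximum norm. The real part of the sum is at least $1-1/(2r)$. Consequently,
$$
\big(\arg p_\psi(\omega_i)\big)_{i<r}=\psi+\xi(\psi),
$$
where $\xi$ is $2\pi$-periodic and $1/(2r-1)$-Lipschitz. By the contraction principle, $\psi+\xi(\psi)$ takes every value.

Let $\Psi$ be the set from Lemma 4 with $a=\alpha(1+1/r)^{-2}$. For every $(\omega,\phi)$, some $\psi\in\Psi$ gives the first $r-1$ phases with error at most
$$
a\Big(1+\frac1r\Big)\Big(1+\frac1{2r-1}\Big)<\alpha .
$$

For $\psi\in\Psi$, define
$$
Y_\psi(s)=\Pi_\psi(s)\,\frac{s^2-\mu s+1}{s^2+\mu s+1}.
$$
Take $\tau=1+\mu t$ with $t$ fixed, and let $\mu\to0$. Then $Y_\psi(\mathrm j\tau\omega_i)\to p_\psi(\omega_i)$ uniformly on the bands, whereas
$$
Y_\psi(\mathrm j\tau)\to p_\psi(1)\,\frac{2t+\mathrm j}{2t-\mathrm j}.
$$
The last fraction ranges over the unit circle except $1$. Finitely many values of $t$ thus make its phase $\alpha/2$-dense. For small $\mu$, these blocks match every point of $\Omega\times\mathbb T^r$.

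Finally, $|\Psi|\le2e^2r\ln r\,(\pi/\alpha)^{r-1}$ and $\deg Y_\psi+2\le d+4\le27r/\sigma$. Since $54e^2<400$, Lemma 3 completes the proof. ∎

### 5.3 The exact constant for known generic ratios

Equality in (9) requires almost every pole and zero to contribute a useful half-turn in each of the $r$ phase coordinates, with almost no overlap. The following tiling makes this possible.

For $b\in\{0,1\}$, a *column of type $(i,b)$* is a box whose $i$th side is $[b\pi,(b+1)\pi]$ and whose other sides have length $\pi/r$.

**Lemma 5 (Balanced tiling).** *For $r\ge2$, the torus $\mathbb T^r$ can be tiled by columns, with exactly $2^{r-1}r^{r-2}$ columns of each type.*

*Proof.* The $2^r$ standard cubes of side $\pi$ form $2^{r-1}$ pairs under translation by $(\pi,\dots,\pi)$. List the pairs, count each as $r$ units, and assign $2^{r-1}$ consecutive units to each coordinate direction. Since $2^{r-1}\ge r$, a pair is shared by at most two directions. For $r=2$, no pair is shared.

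Cut both cubes of a shared pair perpendicular to a third direction, into two slabs with thickness $\pi/r$ per assigned unit. Then cut every cube or slab into columns along its assigned direction. Each unit of direction $i$ yields $r^{r-2}$ columns of type $(i,0)$ and equally many of type $(i,1)$. ∎

**Theorem 4 (Exact asymptotic order).** *Let $r\ge2$ and $\nu$ be fixed. Suppose that the bands are single points and that the quotients $\lambda_{il}=\omega_l/\omega_i$, $i\ne l$, are pairwise distinct. Then*
$$
q(\alpha)=\big(1+o(1)\big)\,\frac2r\Big(\frac\pi\alpha\Big)^{r-1}\qquad(\alpha\to0).
$$

The quotient condition always holds for $r=2$. For larger $r$ it holds outside finitely many hypersurfaces.

*Proof.* Theorem 2 gives the lower bound. For the upper bound, let $\alpha$ be small, and let $M$ be the least positive even integer with
$$
\frac\pi{2rM}\le\alpha-\alpha^{5/4}.
$$
Then $M\sim\pi/(2r\alpha)$.

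*Step 1: Bundles of segments.* Cut each column of Lemma 5 lengthwise into $M^{r-1}$ equal rods of transverse side $\pi/(rM)$. Every point of a rod lies within $\alpha-\alpha^{5/4}$ of the rod's central axis.

Divide the axes of each column into $M^{r-2}$ *rows*. A row consists of $M$ axes that differ in only one transverse coordinate, with spacing $\pi/(rM)$. Because the tiling is balanced, the rows can be grouped into
$$
K=2^rr^{r-2}M^{r-2}
$$
*bundles*, each containing one row of every type $(1,b),\dots,(r,b)$ for a common $b$. One block is constructed for each bundle.

*Step 2: Transverse phases.* Fix $c>0$, independently of $\alpha$, such that $I=[1,1+c]$ and the intervals $\lambda_{il}I$, $i\ne l$, are pairwise disjoint. The quotient condition permits this. Put $x_k=1+ck/M$ for $k=1,\dots,M$.

In the row of direction $i$, the $l$th coordinate of the $k$th axis equals $f_{il}(x_k)$ for $l\neq i$. Here $f_{il}$ is affine, with slope $0$ or $\pi/(rc)$. For $x\in I$, prescribe
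$$
f(x)=(-1)^b,\qquad f(\lambda_{il}x)=e^{\mathrm jf_{il}(x)}.
$$
Fixed cutoff functions extend $f$ to a fixed symmetric interval, with $f(-x)=\overline{f(x)}$ and with a $C^2$ norm bounded independently of $\alpha$ and of the bundle.

Jackson's theorem states that a $C^2$ function on a fixed interval has polynomial approximants of degree $d$ with uniform error $O(d^{-2}\|f\|_{C^2})$ (DeVore and Lorentz, 1993). Take $d=\lceil\alpha^{-3/4}\rceil$ and symmetrize the approximant. This gives a real polynomial $\Pi$ of degree at most $d=o(M)$ with
$$
\Pi(\mathrm jx)=f(x)+O(\alpha^{3/2}).
$$

*Step 3: Half-turns.* Define
$$
Y(s)=\Pi(s)\prod_{k\ \mathrm{odd}}\frac{s^2+\mu s+x_k^2}{s^2+\mu s+x_{k+1}^2},\qquad\deg Y\le M+d .
$$
Let $\mu\to0$. At positive frequencies outside $I$, the product tends locally uniformly to a positive function.

At $s=\mathrm j(x_k+\mu t)$, the $k$th quadratic has limiting argument $\vartheta(t)=\arg(\mathrm j-2t)$, which ranges over $(0,\pi)$. The earlier quadratics have limiting argument $\pi$, and the later ones have limiting argument $0$. The limiting argument of the product is therefore $\vartheta(t)$ for odd $k$ and $\pi-\vartheta(t)$ for even $k$.

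Choose finitely many $t$ such that the values $\vartheta(t)$ are $\alpha/2$-dense in $[0,\pi]$. Let $\phi$ lie in the $k$th rod of the row of direction $i$, and use $\tau=(x_k+\mu t)/\omega_i$. For a suitable $t$, the limiting phase error in coordinate $i$ is at most $\alpha/2+O(\alpha^{3/2})$. For $l\ne i$, one has $\tau\omega_l\to\lambda_{il}x_k$, so the limiting error is at most $\alpha-\alpha^{5/4}+O(\alpha^{3/2})$.

Both bounds are below $\alpha$ when $\alpha$ is small. For sufficiently small $\mu$, the block thus matches every point in the rods of its bundle. Lemma 3 gives
$$
q(\alpha)\le\nu+K(M+d+2)\sim2^rr^{r-2}\Big(\frac\pi{2r\alpha}\Big)^{r-1}=\frac2r\Big(\frac\pi\alpha\Big)^{r-1}.\qquad∎
$$

## 6. Case study: changing the shape under NMP plant uncertainty

Kim and Chen (2026, Section 5) consider $W=1$ and
$$
P=\frac{s^2+\beta s+5}{(s+1)^3},\quad\beta\in\Big[-\frac15,2\Big],\qquad P_{\rm n}=P\big|_{\beta=1},\qquad C=\frac1{s+1}.
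$$
Here $\nu=1$ and $\chi_{\rm n}=s^4+4s^3+7s^2+5s+6$. For $\overline Q(s)=(3s+1)/(s^2+8s+1)$, they prove $\gamma(\overline Q)\approx2.29975$.

The subfamily $\beta\in[0,2]$ is a one-mode problem, for which Theorem 1 gives $\gamma_{\rm free}=|T_{\rm n}(\mathrm j\sqrt5)|=\sqrt{5/1141}\approx0.0662$. The full family lies beyond the boundary and is treated directly.

**Proposition 1 (Free-shape value of the example).** *For $\beta\in[-1/5,2]$,*
$$
0.0749<\frac{150}{\sqrt{4010255}}\le\gamma_{\rm free}\le\frac18 .
$$

*Proof.* Let $z^2-z/5+5=0$. Then $N_{\rm n}(z)=6z/5$ and $\chi_{\rm n}(z)=-(1929z+1025)/125$. Inequality (3) gives the lower bound.

For the upper bound, put $u=(s^2+5)/s$ and $m=1/(1+u)$, and define
$$
S_0=\frac{u^2+14}{u^2+10u+28},\qquad S_\mu=\frac{s\,S_0}{s+\mu},\qquad Q=1-\frac{\chi_{\rm n}S_\mu}{(s+1)^4}.
$$
Since $u$ preserves the right half-plane, $S_0$ is stable. Thus $Q$ is a filter of order at most nine for $\mu>0$. With $a=1-\beta\in[-1,6/5]$ and $v_\mu=m(1-S_\mu)$, equation (1) becomes
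$$
N+FU=N_{\rm n}(1-av_\mu),\qquad Z=-T_{\rm n}\frac{a\,mS_\mu}{1-av_\mu}.
$$
Because $m(0)=0$, $mS_\mu\to mS_0$ in $H_\infty$ as $\mu\to0$. It therefore suffices to prove $\|v_0\|_\infty\le1/2$ and to bound $Z$ at $\mu=0$.

On the axis, set $\eta=\omega^2>0$ and $x=|u|^2=(\eta-5)^2/\eta$. With $\Delta=x^3+45x^2+828x+784$,
$$
|v_0|^2=\frac{100x+196}{\Delta}\le\frac14,\qquad
1+12\operatorname{Re}v_0=\frac{x(x^2-75x+3540)+5488}{\Delta}>0 .
$$
Hence $-1/12<\operatorname{Re}v_0\le1/2$. Since $1/a\in(-\infty,-1]\cup[5/6,\infty)$, the distance $|1/a-v_0|$ is smallest at $a=6/5$. At that value,
$$
|Z|^2=\frac{e^2}{c}\cdot\frac{36(1+x)}{\eta\,p},
$$
where
$$
\begin{aligned}
e&=\eta^2-24\eta+25,\\
c&=\eta^4+2\eta^3+21\eta^2-59\eta+36,\\
p&=25x^3+1725x^2+10740x+3136 .
\end{aligned}
$$

For $\eta=5+y$ with $y\ge0$,
$$
5c-e^2=4y^4+138y^3+949y^2+2045y+805>0 .
$$
Together with $p\ge3136(1+x)$, this gives $|Z|^2\le36/3136<1/64$.

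For $\eta=5-y$ with $0\le y<5$, put $w=5+5y/2$. Then
$$
50(wc-e^2)=250+\eta\big[y(5\eta+14)(5\eta-6)^2+615\eta^2-1746\eta+1355\big]>0,
$$
because the final quadratic has negative discriminant. Dropping the term $25x^3$ from $p$ also gives
$$
\eta\big[\eta p-2304\,w(1+x)\big]\ge1725\Big(y^2-\frac{110}{23}y+3\Big)^2+\frac{29198}{23}y^2+860y+5275>0 .
$$
These two inequalities imply $|Z|^2\le36/2304=1/64$. ∎

## 7. Discussion

### 7.1 What the bounds show

For one $r$-mode problem, order $2r+\nu$ suffices at every accuracy. A shape that must be reused across problems can require much more. Theorem 2 gives the following lower bounds on its worst-case order.

| Requirement | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| Nonempty robust-stability domain | $2$ | $3$ | $4$ |
| Loss of at most $10\%$ | $8$ | $36$ | $196$ |

For $r=10$, stabilization alone requires order at least $103$. These bounds already assume globally optimal tuning, so no algorithm for selecting $\tau$ can avoid them.

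### 7.2 Scope

The upper bounds are proved for finite sets of boundary problems. The shape depends on the set through $Q_0$ and $\varepsilon$, although the order bound does not. Because the inequalities in Lemma 3 are strict, the same shape also serves sufficiently small enlargements of the uncertainty boxes. No upper bound on the order of a common shape is claimed for zeros deep in the right half-plane.

The constructions use high bandwidth and finely resolved time constants. Like the filter in Proposition 1, they address the recovery criterion alone, without noise or disturbance specifications. The exact constant for bands of positive width or repeated quotients remains open, as does the exact value in Proposition 1.

## 8. Conclusion

For regular boundary problems, the best recovery error over all $Q$-filters is the largest weighted nominal gain at a critical frequency. Approaching it can require control of $r$ filter phases, while the time constant moves those phases along a single curve. For $r\ge2$, a common shape with loss factor $\sec\alpha$ therefore needs worst-case order at least $(2/r)(\pi/\alpha)^{r-1}$. This bound is tight up to a polynomial factor for prescribed frequency bands, and it is asymptotically exact for known generic ratios.
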